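\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Short Proof of the Optimal Rate for\\ Matching Under Metric Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Hu, Nguyen, and Rahimian: when $n$
private points are matched to $n$ public points in $\R^d$ under metric privacy,
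the optimal worst-case expected excess cost is $\Theta(n\min\{d,\log n\}/\eps)$.
For the lower bound, the public points are a uniform sample from one ball, and
the private points are the same points in random order. Exchanging two records
bounds the probability of every edge, so it only remains to count short edges.
No packing or division into groups is needed. For the upper bound, one
translation of the noise proves that Gumbel matching is private, without
conditioning or the Gumbel-max trick. The proof is self-contained, covers all
$n\ge2$, $d\ge1$, and $\eps>0$, and keeps the original mechanisms with no loss
in the constants.
\end{abstract}

\section{Introduction}

A minimum-cost matching reveals information about the points being matched,
since each point tends to lie near its partner. Metric privacy limits this
disclosure by requiring nearby datasets to produce similar output distributions
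\citep{chatzikokolakis2013}. A private matching must therefore cost more than
the optimum, and the basic question is how much more.

\citet{hu2026} answer this question for $n$ private and $n$ public points in
$\R^d$. Their main result is that the optimal expected excess cost has order
$n\min\{d,\log n\}/\eps$ in the worst case. Adding Laplace noise to the points
attains this rate in low dimension, and adding Gumbel noise to the edges attains
it in high dimension. Theirs is the only proof we know of.

Most of that proof goes into two arguments. First, the lower bound makes every
incorrect partner expensive. This requires well-separated public points, and
only $e^{O(d)}$ of them fit in a region small enough for privacy to have force.
The instance is therefore assembled from distant copies of a packing, together
with leftover points. Second, the privacy of Gumbel matching is reduced to a
choice within one row, whose conditional distribution is then computed exactly.

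We avoid both arguments. For the lower bound, we allow incorrect partners to be
cheap, provided that cheap pairs are a minority. All $n$ points can then lie in
one ball, and they can be chosen at random. For privacy, we compare the
probabilities of an output without computing them. Raising the noise on the $n$
winning edges compensates for moving all the private points at once.

Our contributions are as follows:
\begin{itemize}
\item We derive the lower bound from one inequality. On a random reordering of
the public points $Y$, a private mechanism matches any given point to any given
partner with probability at most $e^{2\eps\diam(Y)}/n$.
\item We prove the privacy of Gumbel matching by one change of variables.
\end{itemize}

The random reordering and the exchange of two records are retained from
\citet{hu2026}. Their analysis of Laplace noise and their utility estimate for
Gumbel noise are already short, and we include both with no change of substance.
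Translating the noise is an established technique \citep{dwork2014,chandra2024}.
Appendix~\ref{app:related} discusses these sources and other related arguments.

\section{Problem Setup and Privacy Preliminaries}

\paragraph{Matching.}
The private dataset $X=(\vx_i)_{i=1}^n$ and the public dataset
$Y=(\vy_j)_{j=1}^n$ both lie in $(\R^d)^n$. Norms are Euclidean, logarithms are
natural, and $\diam(Y)=\max_{a,b}\|\vy_a-\vy_b\|$. A matching is a permutation
$\sigma\in S_n$, with cost and excess cost
\[
 u_X(\sigma)=\sum_{i=1}^n\|\vx_i-\vy_{\sigma(i)}\|,\qquad
 \err(\sigma)=u_X(\sigma)-\min_{\tau\in S_n}u_X(\tau).
\]

\paragraph{Metric privacy.}
Put $D(X,X')=\sum_i\|\vx_i-\vx_i'\|$. A mechanism $M_Y$, which may depend on $Y$
in any way, maps $X$ to a random matching. It is \emph{$\eps D$-private} if
\begin{equation}\label{eq:privacy}
 \Pr[M_Y(X)\in A]\le e^{\eps D(X,X')}\Pr[M_Y(X')\in A]
\end{equation}
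for all $X,X'$ and all $A\subseteq S_n$. By summation, it suffices to check this
when $A$ is a single matching.

A mechanism is \emph{locally private} if it sees only independent reports, one
from each individual, and replacing $\vx_i$ by $\vx_i'$ multiplies the
probability of any event for report $i$ by at most $e^{\eps\|\vx_i-\vx_i'\|}$.

\section{Matching Mechanisms}

We analyze the two mechanisms that \citet{hu2026} use to attain the optimal
rate. Each draws noise and then solves one assignment problem.
Theorems~\ref{thm:laplace}, \ref{thm:gumbel}, and~\ref{thm:lower} below
correspond to their Theorems~2, 5, and~6.

\subsection{Perturbing Points}

Individual $i$ reports $\widetilde\vx_i=\vx_i+\mathbf Z_i$, where the
$\mathbf Z_i\in\R^d$ are independent with density proportional to
$e^{-\eps\|\vz\|}$. The output $\widehat\sigma$ minimizes $u_{\widetilde X}$,
with ties broken by a fixed rule.

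\begin{theorem}\label{thm:laplace}
Point perturbation is locally private and $\eps D$-private. On every input,
\[
 \E[\err(\widehat\sigma)]\le\frac{2nd}{\eps}.
\]
\end{theorem}

Appendix~\ref{app:laplace} contains the proof.

\subsection{Gumbel Matching}

Let $G_{ij}$, for $i,j\in[n]$, be independent standard Gumbel variables. They
have distribution function $\exp(-e^{-t})$ and density $\exp(-t-e^{-t})$. Gumbel
matching \citep{mena2018,hu2026} gives the edge $(i,j)$ the score
\begin{equation}\label{eq:score}
 -\|\vx_i-\vy_j\|+\frac2\eps G_{ij}
\end{equation}
and outputs the matching $\widehat\sigma$ of largest total score. Distinct
matchings use different sets of edges, so the maximizer is almost surely unique.

\begin{theorem}\label{thm:gumbel}
Gumbel matching is $\eps D$-private. On every input,
\[
 \E[\err(\widehat\sigma)]\le\frac{2n\log n}{\eps}.
\]
\end{theorem}

Appendix~\ref{app:gumbel} contains the proof.

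\section{A Privacy Lower Bound}

No private mechanism improves on the better of these two guarantees by more than
a constant factor.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $d\ge1$, and $\eps>0$. There is a public dataset $Y\in(\R^d)^n$ with
the following property. For every $\eps D$-private mechanism $M_Y$, some
reordering $X$ of $Y$ satisfies
\[
 \E[\err(M_Y(X))]\ge\frac{n\min\{d,\log n\}}{250\,\eps}.
\]
\end{theorem}

The proof compares the mechanism with a uniformly random matching. Among $n$
random points in a ball of radius $4r$, the expected fraction of ordered pairs
within distance $r$ is at most $1/n+4^{-d}$. The first term counts a point paired
with itself, and the second is a ratio of volumes. On a random reordering of
these points, a private mechanism can favor a pair by a factor of at most
$e^{16\eps r}$. If $\eps r$ is a small multiple of $\min\{d,\log n\}$, a constant
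fraction of its edges are therefore longer than $r$, although the optimum is
zero. Appendix~\ref{app:lower} gives the full argument.

Use point perturbation if $d\le\log n$, and Gumbel matching if $d>\log n$. The
three theorems then give the optimal rate
\[
 \frac{n\min\{d,\log n\}}{250\,\eps}
 \le\sup_Y\,\inf_{M_Y}\,\sup_X\,\E[\err(M_Y(X))]
 \le\frac{2n\min\{d,\log n\}}{\eps},
\]
where the infimum is over $\eps D$-private mechanisms. \citet{hu2026} state the
lower bound with an unspecified constant, and their proof ends with $1/256$.

\section{Extensions}

\paragraph{Other costs and two private datasets.}
\citet{hu2026} also prove that Gumbel matching is private for more general costs,
including squared distances, and when $Y$ is private as well. The translation
argument covers both settings (Appendix~\ref{app:gumbel-ext}).

\paragraph{Refinements of the lower bound.}
Their lower-bound proof has two by-products. It tolerates small displacements of
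the points, and it passes through the estimate $n\log\min\{n,2^d\}/(144\eps)$.
Appendix~\ref{app:lower-ext} recovers both. None of these extensions is used in
the proof of the optimal rate.

\section{Discussion}

Table~\ref{tab:comparison} lists the steps that change. The saving in the lower
bound comes from controlling every edge, where the original proof controls only
the optimal ones. A bound on every edge can be summed over any set of cheap
pairs. The public points then need no separation, and one construction serves
all $n$ and $d$.

\begin{table}[ht]
\centering\small
\caption{Steps in the original proof and their replacements.}
\label{tab:comparison}
\begin{tabular}{p{0.16\linewidth}p{0.45\linewidth}p{0.29\linewidth}}
\toprule
Step & \citet[Appendices C.5--C.6]{hu2026} & This paper\\
\midrule
Public points & A maximal packing, translated groups, leftover points, and
separation estimates within and between groups & A uniform sample from one ball\\[3pt]
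Excess cost & A margin for each incorrect partner, summed over the grouped rows
& A count of short edges\\[3pt]
Use of privacy & An exchange within a group, conditioned on the planted partner,
followed by a double sum & An exchange, followed by one column sum\\[3pt]
Gumbel privacy & Conditioning on other rows, optimal completions, the Gumbel-max
trick, a softmax ratio, and replacing records one at a time & One translation of
the noise\\
\bottomrule
\end{tabular}
\end{table}

The lower bound applies to all private mechanisms and makes no use of locality.
It does not determine the optimal rate under local privacy in high dimension,
which \citet{hu2026} leave open.

\subsection*{AI use statement}
An AI system developed the arguments and wrote this paper. The proofs have not
been formally verified.

\appendix

\section{Related Work}\label{app:related}

\subsection{Privacy by Translating Noise}

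Raising the winner's noise to offset a change in the data is the standard
analysis of Report Noisy Max \citep[Section~3.3]{dwork2014}, and is an instance
of randomness alignment \citep{zhang2017}. \citet{shekelyan2022} treat top-$k$
selection for a class of noise distributions that includes the Gumbel
distribution. The closest argument to ours is that of
\citet[Theorem~12]{chandra2024}, who prove privacy for combinatorial optimization
by translating Laplace noise by a vector that depends on the output. Our proof
follows the same pattern. The Gumbel density can fall arbitrarily fast under a
downward translation, so it matters here that the translation is nonnegative.

The exponential mechanism \citep{mcsherry2007} on $S_n$ also has excess cost
$O(n\log n/\eps)$. It samples from a different distribution, whose normalizing
constant is a permanent, and its analysis does not give
Theorem~\ref{thm:gumbel}.

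\subsection{Packing and Reconstruction Lower Bounds}

\citet{hardt2010} obtain privacy lower bounds from volume and packing estimates,
and \citet{hu2026} follow this approach. Replacing a separated set by a random
one is the idea of random coding \citep{shannon1948}.

\citet{sealfon2016} and \citet{imola2026} use reconstruction to prove lower bounds
for matching with private edge weights. Those weights need not be distances, so
dimension plays no role. Lemma~2.3 of \citet{imola2026} shows that an
$\eps$-differentially private mechanism guesses an independent record, uniform on
$k$ values, with probability at most $e^\eps/k$. Lemma~\ref{lem:edge} below is an
analogue for records that form a permutation, proved with the exchange of
\citet{hu2026}. \citet{fan2026} use a similar exchange of labels for correlation
clustering.

\section{Proofs of Results}

The proofs use no outside results on privacy or matching. Both upper bounds rely
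on the triangle inequality in the form
\begin{equation}\label{eq:triangle}
 \bigl|\,\|\vx-\vy\|-\|\vx'-\vy\|\,\bigr|\le\|\vx-\vx'\|.
\end{equation}
We write $\sigma^\star$ for a fixed minimizer of $u_X$.

\subsection{Perturbing Points}\label{app:laplace}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Report $i$ has density $c\,e^{-\eps\|\vz-\vx_i\|}$, where $c$ does not depend on
$\vx_i$. By \eqref{eq:triangle}, replacing $\vx_i$ by $\vx_i'$ changes this
density by a factor of at most $e^{\eps\|\vx_i-\vx_i'\|}$, which is local
privacy. The output is a function of the reports, so multiplying these factors
gives \eqref{eq:privacy}.

By \eqref{eq:triangle} again, $u_X$ and $u_{\widetilde X}$ differ by at most
$S=\sum_i\|\mathbf Z_i\|$ on every matching. Hence
\[
 u_X(\widehat\sigma)\le u_{\widetilde X}(\widehat\sigma)+S
 \le u_{\widetilde X}(\sigma^\star)+S\le u_X(\sigma^\star)+2S.
\]
In polar coordinates, $\|\mathbf Z_i\|$ has density proportional to
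$t^{d-1}e^{-\eps t}$ and so has mean $d/\eps$. Thus $\E[2S]=2nd/\eps$.
\end{proof}

\subsection{Gumbel Matching}\label{app:gumbel}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
Fix $X$, $X'$, and $\sigma$, and put $\delta_i=\|\vx_i-\vx_i'\|$. Let $U$ and $U'$
be the sets of noise matrices $g\in\R^{n\times n}$ for which $\sigma$ is the
unique maximizer on $X$ and on $X'$, respectively. Let $T$ be the matrix with
$T_{i,\sigma(i)}=\eps\delta_i$ and all other entries zero.

Replace $(X,g)$ by $(X',g+T)$. By \eqref{eq:score} and \eqref{eq:triangle}, the
score of the edge $(i,\sigma(i))$ gains at least $2\delta_i-\delta_i=\delta_i$,
while every other edge in row $i$ gains at most $\delta_i$. So no matching gains
more than $\sigma$, and $U+T\subseteq U'$.

The noise has density $f(g)=\prod_{i,j}\exp(-g_{ij}-e^{-g_{ij}})$. The entries of
$T$ are nonnegative and sum to $\eps D(X,X')$, so
$f(g)\le e^{\eps D(X,X')}f(g+T)$. Privacy follows:
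\[
 \Pr[M_Y(X)=\sigma]=\int_U f
 \le e^{\eps D(X,X')}\int_{U+T}f
 \le e^{\eps D(X,X')}\Pr[M_Y(X')=\sigma].
\]

Since $\widehat\sigma$ scores at least as much as $\sigma^\star$,
\[
 \err(\widehat\sigma)\le\frac2\eps\sum_{i=1}^n
 \Bigl(\max_jG_{ij}-G_{i,\sigma^\star(i)}\Bigr).
\]
Each row maximum has distribution function $\exp(-ne^{-t})$, which is that of a
standard Gumbel variable plus $\log n$. Each summand therefore has mean $\log n$.
\end{proof}

\subsection{Privacy Lower Bound}\label{app:lower}

For $\pi\in S_n$, let $X^\pi$ be the reordering of $Y$ in which individual
$\pi(a)$ holds the point $\vy_a$. Draw $\Pi$ uniformly from $S_n$, let
$\widehat\sigma=M_Y(X^\Pi)$, and define
\[
 q_{ab}=\Pr[\widehat\sigma(\Pi(a))=b].
\]
This is the probability that the individual holding $\vy_a$ is matched to
$\vy_b$.

\begin{lemma}[Edge probabilities]\label{lem:edge}
For every $Y$, every $\eps D$-private $M_Y$, and all $a,b\in[n]$,
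\[
 q_{ab}\le\frac{e^{2\eps\diam(Y)}}{n}.
\]
\end{lemma}

\begin{proof}
Fix $c\in[n]$, and obtain $\pi'$ from $\pi$ by exchanging the values $\pi(a)$ and
$\pi(c)$. Then $\pi'(c)=\pi(a)$ and $D(X^\pi,X^{\pi'})=2\|\vy_a-\vy_c\|$, so
\eqref{eq:privacy} gives
\[
 \Pr\bigl[M_Y(X^\pi)\text{ maps }\pi(a)\text{ to }b\bigr]
 \le e^{2\eps\diam(Y)}
 \Pr\bigl[M_Y(X^{\pi'})\text{ maps }\pi'(c)\text{ to }b\bigr].
\]
When $\pi$ is uniform, so is $\pi'$. Averaging therefore gives
$q_{ab}\le e^{2\eps\diam(Y)}q_{cb}$. Now sum over $c$. Exactly one individual is
matched to $b$, so $\sum_cq_{cb}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=\min\{d,\log n\}$ and $r=m/(48\eps)$. Call $(a,b)\in[n]^2$ \emph{close} if
$\|\vy_a-\vy_b\|\le r$. Draw $\vy_1,\ldots,\vy_n$ independently and uniformly from
a ball of radius $4r$. By comparing volumes, a pair with $a\ne b$ is close with
probability at most $4^{-d}$. We can therefore fix an outcome $Y$ with at most
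$n+n(n-1)4^{-d}$ close pairs. It satisfies $2\eps\diam(Y)\le16\eps r=m/3$.

Let $M_Y$ be any $\eps D$-private mechanism. Every $X^\pi$ has optimum zero, so
\[
 \err(\widehat\sigma)=\sum_{a=1}^n\|\vy_a-\vy_{\widehat\sigma(\Pi(a))}\|.
\]
By Lemma~\ref{lem:edge}, the expected fraction of these $n$ terms that are at
most $r$ is
\begin{equation}\label{eq:count}
 \frac1n\sum_{(a,b)\text{ close}}q_{ab}
 \le\frac{e^{m/3}}{n}+\Bigl(1-\frac1n\Bigr)\frac{e^{m/3}}{4^d}
 \le n^{-2/3}+0.35\Bigl(1-\frac1n\Bigr)
 \le0.805.
\end{equation}
The second inequality uses $m\le\log n$ in the first term, and $m\le d$ with
$e^{1/3}/4<0.35$ in the second. For the third, the expression has derivative
$0.35n^{-2}-\frac23n^{-5/3}<0$, and at $n=2$ it is less than $0.63+0.175$.

The remaining terms each exceed $r$, so
\[
 \E[\err(\widehat\sigma)]\ge0.195\,nr>\frac{nm}{250\,\eps}.
\]
This is an average over $\Pi$, so the bound holds for at least one input $X^\pi$.
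\end{proof}

\section{Generalizations to Other Settings}

\subsection{Other Costs and Two Private Datasets}\label{app:gumbel-ext}

We keep the notation of Appendix~\ref{app:gumbel}.

\paragraph{Other costs.}
Suppose that row $i$ of the cost matrix depends on $X$ only through $\vx_i$, and
that replacing $\vx_i$ by $\vx_i'$ changes its entries by amounts that differ from
one another by at most $L\delta_i$, where $L>0$. Use noise scale $L/\eps$ in place
of $2/\eps$. The same matrix $T$ now adds $L\delta_i$ to the score of
$(i,\sigma(i))$, so this edge again gains at least as much as any other in its
row. The rest of the proof gives $\eps D$-privacy and expected excess cost at most
$Ln\log n/\eps$, which is Theorem~8 of \citet{hu2026}. For squared distances, the
part of the change that depends on $j$ is $2\langle\vx_i-\vx_i',\vy_j\rangle$, so
$L=2\diam(Y)$ suffices.

\paragraph{Two private datasets.}
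Return to Euclidean costs, and suppose that each $\vy_j$ also moves by a distance
$\eta_j$. Take $T_{i,\sigma(i)}=\eps(\delta_i+\eta_{\sigma(i)})$. An edge $(i,j)$
gains at least $\delta_i+\eta_j$ if it belongs to $\sigma$, and at most that
amount otherwise. For any matching $\tau$, the edge sets $\sigma\setminus\tau$ and
$\tau\setminus\sigma$ cover the same rows and columns, so $\tau$ gains no more
than $\sigma$. The same integral gives the privacy factor
$e^{\eps(D(X,X')+D(Y,Y'))}$.

\subsection{Refinements of the Lower Bound}\label{app:lower-ext}

We keep the notation of Appendix~\ref{app:lower}.

\paragraph{Displaced points.}
Obtain $Y'$ by moving each point of $Y$ by at most $r/50$, and let
$B\in(\R^d)^n$ consist of fixed offsets of length at most $r/50$. If $M_{Y'}$ is
$\eps D$-private, so is $X\mapsto M_{Y'}(X+B)$, and the proof of
Theorem~\ref{thm:lower} applies to this mechanism. Passing from $(X^\pi,Y)$ to
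$(X^\pi+B,Y')$ changes each matching's cost by at most $0.04\,nr$, and its excess
cost by at most $0.08\,nr$. Thus $M_{Y'}$ has expected excess cost at least
$0.115\,nr$ on some $X^\pi+B$. In particular, private and public points need not
coincide.

\paragraph{A larger constant.}
In place of counting close pairs, give each pair the weight
$w_{ab}=\max\{0,\,1-\|\vy_a-\vy_b\|/(2r)\}$. For random points in the same ball
and $a\ne b$,
\[
 \E[w_{ab}]=\int_0^1\Pr\bigl[\|\vy_a-\vy_b\|<2rt\bigr]\,dt
 \le\int_0^1(t/2)^d\,dt\le2^{-d-1}.
\]
Fix $Y$ with $\sum_{a,b}w_{ab}\le n+n(n-1)2^{-d-1}$. Since
$e^{m/3}2^{-d-1}\le0.7^d/2\le0.35$, the calculation in \eqref{eq:count} gives
$\frac1n\sum_{a,b}q_{ab}w_{ab}\le0.805$. Because
$\|\vy_a-\vy_b\|\ge2r(1-w_{ab})$, the expected excess cost is at least
\[
 0.39\,nr>\frac{nm}{125\,\eps}>\frac{n\log\min\{n,2^d\}}{144\,\eps}.
\]

\end{document}
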